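# Lower bounds and optimal pruning for vertex hunting under unequal noise levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ points of a simplex are observed with Gaussian noise, and $n^{1-c_0}$ of them sit at each vertex with noise level at most $\sigma$. Under a common noise level, the pseudo-point algorithm (pp-SPA) of Jin et al. (2024) lowers the error from $\sigma\sqrt{2\log n}$ to $\sigma\sqrt{2c_0\log n}$ by deleting points with few neighbors. We determine how far this can be improved when the noise levels are unknown and unequal.

If all levels are at most $\sigma$, no procedure has a smaller sum of inward and outward errors, even in the leading constant. If the remaining points may be polynomially noisier, every tuning of pp-SPA is suboptimal, and the optimal accuracy depends on the first Dirichlet eigenvalues of the cones at the vertices. When their noise is unrestricted, the shape of the simplex enters the *exponent* of the minimax rate. For triangles with angles up to $\alpha$ and $\sqrt n$ accurate points per vertex, the minimax error is $\sigma n^{\alpha/(4\alpha+2\pi)+o(1)}$, while the pseudo-points of pp-SPA have accuracy $\sigma n^{1/4+o(1)}$. We attain the lower bounds by replacing the neighbor count with a signed kernel.

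## 1 Introduction

Fix $d\ge1$, put $K=d+1$, and let $S\subset\mathbb R^d$ be a simplex with vertex matrix $V=[v_1,\dots,v_K]$. We observe
$$X_i=r_i+\sigma_iZ_i,\qquad r_i\in S,\qquad Z_i\overset{iid}{\sim}N(0,I_d),\qquad 1\le i\le n,\tag{1}$$
where the $r_i$ and $\sigma_i$ are unknown. Estimating $V$ is called vertex hunting. It is a step in hyperspectral unmixing, network membership estimation and topic modeling.

Jin et al. (2024) study the case $\sigma_i\equiv\sigma$. Their algorithm pp-SPA first projects the data to dimension $K-1$, and we work in that dimension throughout. It then deletes each point with fewer than $N$ sample points within distance $\Delta$ and replaces each other point by the average over this neighborhood. The resulting pseudo-points go to the successive projection algorithm (SPA).

Their analysis rests on two ideas. The first is that a set $\mathcal Z$ of pseudo-points should be judged by two one-sided errors,
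$$\beta_{\rm in}=\max_k\mathrm{Dist}(v_k,\mathcal Z),\qquad \beta_{\rm out}=\max_{z\in\mathcal Z}\mathrm{Dist}(z,S),$$
rather than by its largest noise vector. These are the two parts of their $\beta_{\rm new}$, written for unlabeled points. The second is that pruning reduces $\beta_{\rm out}$ to about $\sigma\sqrt{2c_0\log n}$ when about $n^{1-c_0}$ points lie at each vertex. In their bounds the shape of $S$ contributes only a constant factor.

These ideas suggest that the error should be governed by the best points at each vertex, however noisy the other points are. This matters in applications, where low-degree nodes and rare words are much noisier than the rest. We ask how far it is true.

Fix $c_0\in(0,1)$ and $b\in[0,\infty]$, let $\sigma=\sigma_n>0$, and put
$$m=\lceil n^{1-c_0}\rceil,\qquad \tau=\sigma n^b .$$
Fix a nonempty bounded open set $\mathcal V$ of vertex matrices whose closure contains only nondegenerate simplices. A *configuration* is a choice of $V\in\mathcal V$, $r_i\in S$ and finite $\sigma_i\in[0,\tau]$ such that each vertex $v_k$ has at least $m$ *anchors*, meaning indices with $r_i=v_k$ and $\sigma_i\le\sigma$.

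A *procedure* maps the data to a finite set $\mathcal Z$. Its *width* is the infimum of $\delta_1+\delta_2$ over pairs such that
$$\mathbb P(\beta_{\rm in}\le\delta_1,\ \beta_{\rm out}\le\delta_2)\ge3/4\quad\text{for every configuration.}\tag{2}$$
Let $W_n$ be the infimum of the width over all procedures. By Lemma 1 below, $W_n$ is also the minimax vertex error, up to a constant factor.

The shape enters through one number. Let $\mathcal C_k(V)$ be the cone generated by the edges $v_j-v_k$. Its *exponent* is the degree of the homogeneous harmonic function that is positive inside the cone and zero on its boundary. For $d\ge2$ this is the positive root of $x(x+d-2)=\Lambda$, where $\Lambda$ is the first Dirichlet eigenvalue of the spherical section of the cone. A half-line has exponent $1$, and a planar angle $\alpha$ has exponent $\pi/\alpha$. Let $\lambda\ge1$ be the infimum of the exponents over all $V\in\mathcal V$ and all $k$. For $\mu\ge0$ define
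$$\theta(\mu)=\max\Big\{\frac{c_0}{d+\mu},\frac{2c_0-1}{d}\Big\},\qquad \rho(\mu)=\max\{c_0-(d+\mu)b,\ 2c_0-1-db\},$$
$$w_n(\mu)=\begin{cases}\tau\sqrt{2\rho(\mu)\log n}&\text{if } b<\theta(\mu),\\ \sigma n^{\theta(\mu)}&\text{if } b\ge\theta(\mu).\end{cases}\tag{3}$$
Note that $\rho(\mu)>0$ exactly when $b<\theta(\mu)$.

**Our contributions.** We show that the optimal width is $w_n(\lambda)$ and that the width of the best-tuned pp-SPA is $w_n(0)$. Both statements have the exact constant in the first case of (3) and the exact exponent in the second. There are three consequences.

- For $b=0$, both equal $\sigma\sqrt{2c_0\log n}$. The constant of Jin et al. is therefore optimal when $\sigma$ is only an upper bound on the noise levels.
- For $b>0$, no method makes the noisy points harmless. Their cost is a power of $n$, and for large $b$ this power can depend on the angles of the simplex.
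- For $b>0$, thresholding neighbor counts is strictly suboptimal. A signed kernel closes the gap.

**Related literature.** Gillis and Vavasis (2014) bound the error of SPA by a multiple of the largest noise vector, and Barbarino and Gillis (2024) prove that this deterministic bound is tight. Bhattacharyya and Kannan (2020) average over subsets, with an error governed by the spectral norm of the whole noise matrix. These guarantees grow without limit as $\tau$ grows. The statistical lower bounds of Brunel et al. (2021) for convex bodies and Saberi et al. (2025) for simplices concern uniformly distributed $r_i$ and a common noise level. We know of no earlier minimax result for (1) with unequal $\sigma_i$.

The case $b=\infty$ is the simplex analogue of the subset-of-signals model for estimating a single mean (Liang and Yuan, 2020; Compton and Valiant, 2024; Diakonikolas et al., 2025). Our signed kernel is related to the balance tests of Compton and Valiant, which compare counts on two sides of a candidate.

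Nguyen and Nguyen (2026) use stopped Brownian motion to construct non-identifiable univariate location-scale mixtures, and our lower bound starts from the same representation. For $d\ge2$ the path never hits a vertex, so a further step is needed to create anchors. The role of the exponent for Brownian motion in cones is classical (Bañuelos and Smits, 1997). Our kernels come from a weighted Runge theorem on an unbounded cone. Its proof follows the usual duality scheme (see Jones, 1975) and uses the backward uniqueness theorem of Escauriaza et al. (2003).

## 2 A new pruning algorithm

Take $\sigma=1$ and $\tau=\infty$ for the moment. A point $z$ at distance $\delta$ from $S$ can have of order $n\delta^{-d}$ neighbors within unit distance, coming from points with noise level $\delta$. A vertex is only guaranteed of order $m$ neighbors. Counting therefore cannot remove $z$ unless $\delta\gtrsim(n/m)^{1/d}$.

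The background near $z$ is smooth, so a kernel with vanishing moments cancels most of it. The danger is that, at a true vertex, interior points may fall on the negative part of the kernel and cancel the anchors. The following definition rules this out.

Let $\phi_s$ be the $N(0,sI_d)$ density, $P_sf=f*\phi_s$, $P_0f=f$ and $R=\sqrt{2d}$. For a cone $\mathcal C$, call $f$ a *$(\mathcal C,\mu)$-kernel* if, for some constant $A$:

- **(K1)** $|P_sf(x)|\le A(1+\|x\|)^{-(d+\mu)}$ for all $x$ and all $s\ge0$.
- **(K2)** $P_sf(x)\ge0$ whenever $\mathrm{Dist}(x,\mathcal C)\le R$ and $s\ge0$.
- **(K3)** $P_sf(x)\ge1$ whenever $\|x\|\le R$ and $0\le s\le1$.

When $\bar\tau=\tau/\sigma$ is finite, define the *truncation*
$$f^*=f\,1_{B(0,R\bar\tau)}+4A\bar\tau^{-(d+\mu)}1_{B(0,3R\bar\tau)}.\tag{4}$$

> **Algorithm 1 (signed pruning).**
> **Input:** the data, $(m,\sigma,\tau)$, a number $\mu$, and a finite set $\mathcal F$ of kernels.
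>
> **Step 1 (Kernels).** Put $\eta=8\log(n)/m$. If $b<\theta(\mu)$, replace each $f\in\mathcal F$ by $f^*$.
>
> **Step 2 (Prune).** Let $\mathcal Z$ consist of those $X_j$ for which some $f\in\mathcal F$ satisfies
> $$T_j(f):=\sum_{i\ne j}(f+\eta f^2)\Big(\frac{X_i-X_j}{\sigma}\Big)\ge\frac m2 .$$
>
> **Step 3 (VH).** Append a coordinate equal to $1$ to each point of $\mathcal Z$ and run SPA. That is, $K$ times, select the longest vector and project all vectors onto its orthogonal complement.
>
> **Output:** the $K$ selected points of $\mathcal Z$.

**Remark 1.** Step 2 takes $O(n^2)$ kernel evaluations. If $f$ is a multiple of the indicator of a ball, it is the deletion rule of pp-SPA.

**Remark 2.** Some kernels are explicit. Let $H$ be a homogeneous harmonic polynomial of degree $\mu$ that is positive in the interior of $\mathcal C$. The heat flow of $H(x)e^{-\|x\|^2/2}$ is $(1+s)^{-d/2-\mu}H(x)e^{-\|x\|^2/(2+2s)}$, so a multiple of a translate is a $(\mathcal C,\mu)$-kernel. A linear $H$ works at every vertex of every simplex, and a rotation of $x_1x_2$ works at every acute planar angle. The optimal $\mu$ is usually not an integer, and reaching it requires Lemma 2.

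**Remark 3.** The extra coordinate in Step 3 gives the vertex matrix rank $K$. Barbarino and Gillis (2024) show that Theorem 1 of Jin et al. can fail at lower rank. We do not use that theorem.

## 3 A lower bound for vertex hunting

Let $E_n$ be the infimum of those $\delta$ for which some estimator achieves $\max_k\|\hat v_k-v_k\|\le\delta$, up to a permutation, with probability at least $3/4$ in every configuration.

**Lemma 1.** *There are $c,C>0$, depending only on $\mathcal V$, such that Step 3 has error at most $C\max\{\beta_{\rm in},\beta_{\rm out}\}$ whenever this maximum is at most $c$. Moreover $W_n/2\le E_n\le CW_n$, and $E_n=W_n/2$ when $K=2$.*

**Theorem 1.** *Suppose $w_n(\lambda)\to0$.*

- *If $b<\theta(\lambda)$, then $W_n\ge(1-o(1))\,\tau\sqrt{2\rho(\lambda)\log n}$.*
- *If $b\ge\theta(\lambda)$, then $W_n\ge\sigma n^{\theta(\lambda)-o(1)}$.*

The hypothesis says that the error is small compared with the simplex. For $b=0$ it is the condition $\sigma\sqrt{\log n}\to0$ of Jin et al.

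To see why $\lambda$ appears, move one vertex inward by $\delta$ and put most points at the new vertex with noise level about $\delta$. View each noise vector as a Brownian path. Stop the path when it leaves the original simplex, or when only variance $\sigma^2$ remains. The stopped position is a legitimate mean in the original simplex, and the rest of the path is legitimate noise. A fraction of order $(\sigma/\delta)^{d+\lambda}$ of the paths stop within $\sigma$ of the original vertex with variance $\sigma^2$ remaining. Moment matching then moves a polylogarithmic fraction of these exactly onto the vertex, without a detectable change in the data. The two simplices are indistinguishable as long as this produces $m$ anchors.

## 4 The bound for signed pruning and its improvement over pp-SPA

Table 1 summarizes the results of this section.

**Table 1.** Widths, up to a factor $1+o(1)$ in the first two columns and $n^{o(1)}$ in the last.

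| | $b=0$ | $0<b<\theta(\lambda)$ | $b=\infty$ |
|---|---|---|---|
| pp-SPA, best $(N,\Delta)$ | $\sigma\sqrt{2c_0\log n}$ | $\tau\sqrt{2(c_0-db)\log n}$ | $\sigma(n/m)^{1/d}$ |
| Optimal (signed pruning) | $\sigma\sqrt{2c_0\log n}$ | $\tau\sqrt{2\rho(\lambda)\log n}$ | $\sigma(n/m)^{1/(d+\lambda)}+\sigma(n/m^2)^{1/d}$ |

### 4.1 Some preliminary results

The next lemma is the main step of the upper bound.

**Lemma 2.** *For every $0<\mu<\lambda$ there is a finite set $\mathcal F$ of functions satisfying (K1) that contains a $(\mathcal C_k(V),\mu)$-kernel for every $V\in\mathcal V$ and every $k$.*

**Lemma 3.** *Let $f$ satisfy (K1). Then $P_s(f^2)(x)\le C\|x\|^{-d}$ for all $s$ and all $x\ne0$. For $s\le\bar\tau^2$, the truncation $f^*$ inherits (K2) and (K3) from $f$. For $s\le\bar\tau^2$ and $\|x\|\ge3R\bar\tau$,*
$$\bar\tau^{d+\mu}P_sf^*(x)+\bar\tau^{d}P_s(f^{*2})(x)\le C\exp\Big\{-\frac{(\|x\|-3R\bar\tau)^2}{2\bar\tau^2}\Big\},$$
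*and both terms on the left are nonnegative. The constant $C$ does not depend on $\bar\tau$.*

### 4.2 Main theorems

**Theorem 2.** *Fix $0<\mu<\lambda$ and run Algorithm 1 with the set $\mathcal F$ of Lemma 2. Uniformly over configurations, with probability $1-O(1/n)$, we have $\beta_{\rm in}\le R\sigma$ and*
$$\beta_{\rm out}\le\begin{cases}(1+o(1))\,\tau\sqrt{2\rho(\mu)\log n}&\text{if } b<\theta(\mu),\\[2pt] C\sigma\big[(n/m)^{1/(d+\mu)}+(n\log(n)/m^2)^{1/d}\big]&\text{if } b\ge\theta(\mu).\end{cases}$$

In either case the bound is at most $\sigma n^{\theta(\mu)+o(1)}$. Letting $\mu\uparrow\lambda$ and using Theorem 1 and Lemma 1 gives our main result.

**Corollary 1.** *Suppose $w_n(\lambda)\to0$. Then $E_n\asymp W_n$, and*
$$W_n=\begin{cases}(1+o(1))\,\tau\sqrt{2\rho(\lambda)\log n}&\text{if } b<\theta(\lambda),\\ \sigma n^{\theta(\lambda)+o(1)}&\text{if } b\ge\theta(\lambda).\end{cases}$$

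Let $W_n^{\rm pp}$ be the infimum of the width of the pp-SPA pseudo-points over all nonrandom $(N,\Delta)$.

**Theorem 3.** *Suppose $w_n(0)\to0$. Then*
$$W_n^{\rm pp}=\begin{cases}(1+o(1))\,\tau\sqrt{2(c_0-db)\log n}&\text{if } b<c_0/d,\\ \sigma n^{c_0/d+o(1)}&\text{if } b\ge c_0/d.\end{cases}$$

To interpret these results, let $b=\infty$. Since $\theta(\lambda)<c_0/d$ for every $c_0\in(0,1)$, signed pruning always gains a power of $n$. The shape determines the exponent when $c_0<(d+\lambda)/(d+2\lambda)$, which includes all $m\ge\sqrt n$.

For example, take triangles and $m=\lceil\sqrt n\rceil$, and let $\alpha$ be the supremum of the angles in $\mathcal V$. The minimax exponent is $\alpha/(4\alpha+2\pi)$. It approaches $1/10$ for nearly equilateral triangles, equals $1/8$ at $\alpha=\pi/2$, and approaches $1/6$ as $\alpha\to\pi$. The exponent of pp-SPA is $1/4$ in all three cases. In particular, a bound of the form (function of $V$) $\times$ (function of $n,m,\sigma$) cannot be sharp.

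## 5 Discussion

In terms of width, pp-SPA is optimal when all noise levels are at most $\sigma$, and it stops being optimal once the other points may be polynomially noisier than the anchors. Beyond that point, sharp corners can be located more accurately than blunt ones.

Our lower bounds use the freedom to vary $\sigma_i$, so they do not apply when all levels equal a known $\sigma$. They also use $d=K-1$, since additional coordinates would carry information about the $\sigma_i$. The upper bound uses isotropic noise and known $(m,\sigma,\tau)$. Apart from those in Remark 2, the kernels come from an existence proof, although they do not depend on $n$. We have not determined the $n^{o(1)}$ factor in Corollary 1, or the ratio $E_n/W_n$ for $K\ge3$.

## Appendix A. Proof of the lower bound

Fix $V\in\mathcal V$ and one of its vertices. Relabel and translate so that this vertex is $v_1=0$. Let $\mathcal C=\mathcal C_1(V)$ have exponent $\lambda_0$ and associated harmonic function $H$. Constants may depend on $V$. Put $n_0=n-Km$ and $\epsilon=2m/n_0$.

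Choose a unit vector $e\in\operatorname{int}\mathcal C$ with $e'x>0$ on $\mathcal C\setminus\{0\}$. Such a vector exists. Otherwise some $a\ne0$ would separate $\mathcal C$ from its dual cone $\mathcal C^*$, with $a'x\ge0$ on $\mathcal C$ and $a'x\le0$ on $\mathcal C^*$. Then $a\in\mathcal C^*$, which forces $a'a\le0$.

Let $V^\delta$ be $V$ with $v_1$ replaced by $\delta e$. For small $\delta$, we have $V^\delta\in\mathcal V$, its simplex $S^\delta$ lies in $S$, and $e'x\ge\delta$ on $S^\delta$.

### A.1 Two auxiliary lemmas

**Lemma A.1.** *For an integer $J\ge1$ and $t_0=1/(4J^2)$, there is a function $\psi$ on $[t_0,1]$ with $|\psi|\le4(J+1)^2$ such that $\int_{t_0}^1\psi(t)p(t)\,dt=p(0)$ for every polynomial $p$ of degree at most $J$.*

*Proof.* Take $\psi(t)=\sum_{j\le J}L_j(0)L_j(t)$, where the $L_j$ are the orthonormal Legendre polynomials on $[t_0,1]$. On this interval $|L_j|\le\sqrt{(2j+1)/(1-t_0)}$. By Laplace's integral formula, $|L_j(0)|$ exceeds this bound by a factor of at most $\big((1+\sqrt{t_0})/(1-\sqrt{t_0})\big)^J\le3$. Now sum over $j$. ∎

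**Lemma A.2.** *Let $0<\tau_0\le\delta$ with $\delta$ small. Start a Brownian motion at $\delta e$ and kill it when it leaves $\operatorname{int}S$. For $y\in\mathcal C$ with $\|y\|\le\tau_0$, its density at time $\tau_0^2$ is at least*
$$c\,\tau_0^{-(d+\lambda_0)}e^{-\delta^2/(2\tau_0^2)}H(y).$$

*Proof.* We use intrinsic ultracontractivity (Davies and Simon, 1984; Bañuelos, 1991). It states that the Dirichlet heat kernel of a bounded Lipschitz domain $\Omega$ satisfies $p_1^\Omega(x,y)\ge c\varphi(x)\varphi(y)$, where $\varphi>0$ is the first eigenfunction.

Take $\Omega=\operatorname{int}(\mathcal C\cap B(0,2))$. By separation of variables, $\varphi$ is $H$ times a radial function that is continuous and positive for radii in $[0,2)$. So $p^\Omega_1(e,y)\ge cH(y)$ for $\|y\|\le1$. By scaling, a Brownian bridge of duration $\tau_0^2$ from $\tau_0e$ to $y$ stays in $\tau_0\Omega$ with probability at least $cH(y/\tau_0)$.

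Adding the $\mathcal C$-valued path $t\mapsto(1-t/\tau_0^2)(\delta-\tau_0)e$ gives a bridge from $\delta e$ to $y$. On the same event, it stays in $(\operatorname{int}\mathcal C)\cap B(0,2\delta)\subset\operatorname{int}S$. The killed density is the probability that this bridge stays in $\operatorname{int}S$, multiplied by $\phi_{\tau_0^2}(y-\delta e)$. The last factor is at least $c\tau_0^{-d}e^{-\delta^2/(2\tau_0^2)}$, because $e'y\ge0$ and $\|y\|\le\tau_0$. ∎

### A.2 The key lemma

**Lemma A.3.** *Let $0<\sigma_0\le\min\{\sigma,\tau_0\}$, $\tau_0\le\delta\to0$ and $\sigma_0^2+\tau_0^2\le\tau^2$. Suppose that one of the following holds:*
$$\text{(a)}\ \ \frac mn\Big(\frac{\tau_0\log^2n}{\sigma_0}\Big)^{d+\lambda_0}e^{\delta^2/(2\tau_0^2)}\to0,\qquad\quad \text{(b)}\ \ \frac{m^2}n\Big(\frac{\tau_0}{\sigma_0}\Big)^{d}e^{\delta^2/(2\tau_0^2)}\to0 .$$
*Then $W_n\ge\delta$ for all large $n$.*

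*Proof.* We compare two hypotheses. Under both, $m$ points with noise level $\sigma_0$ lie at each vertex of $V^\delta$. Under the null, the other $n_0$ points have the density $p$ of $N(\delta e,(\sigma_0^2+\tau_0^2)I_d)$. This is a configuration for $V^\delta$.

Under the alternative, the pairs $(r_i,\sigma_i^2)$ of these $n_0$ points are drawn independently from a law $\Pi$ on $S\times[0,\sigma_0^2+\tau_0^2]$. We construct $\Pi$ so that

1. $\Pi$ has mass at least $\epsilon$ at $(0,\sigma_0^2)$, and
2. the two laws of the data are at total variation distance $o(1)$.

This suffices. By property 1, the alternative yields a configuration for $V$ with probability $1-o(1)$. Suppose (2) holds with $\delta_1+\delta_2<\delta$. The event $\{\mathrm{Dist}(0,\mathcal Z)\le\delta_1\}$ then has probability at least $3/4-o(1)$ under the alternative. Under the null it implies $\beta_{\rm out}\ge\delta-\delta_1>\delta_2$, so its probability is at most $1/4$. This contradicts property 2.

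*Construction under (b).* Give mass $\epsilon$ to $(0,\sigma_0^2)$ and the rest to $(\delta e,\sigma_0^2+\tau_0^2)$. By a Gaussian integral, the $\chi^2$ divergence of one observation from $p$ is at most
$$\epsilon^2\int\phi_{\sigma_0^2}^2/p\le\epsilon^2(\sqrt2\,\tau_0/\sigma_0)^de^{\delta^2/(2\tau_0^2)}=o(1/n).$$

*Construction under (a).* Let $(B_t)$ be a Brownian motion started at $\delta e$. Let $\zeta$ be the minimum of $\tau_0^2$ and its exit time from $\operatorname{int}S$. Let $\Pi_0$ be the law of $(B_\zeta,\sigma_0^2+\tau_0^2-\zeta)$. By the strong Markov property, an observation generated from $\Pi_0$ has density exactly $p$. On the slice of variance $\sigma_0^2$, the density of $\Pi_0$ is bounded below by Lemma A.2.

Let $J=\lceil\log n\rceil$. Fix a closed spherical cap $U\subset\operatorname{int}\mathcal C$ around $e$, with $U=\{e\}$ if $d=1$. Let the signed measure $\xi$ be the image of $\psi(t)\,dt\otimes\mathrm{Unif}_U(d\omega)$ under $(t,\omega)\mapsto\sigma_0t\omega$. It has total mass one. Define
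$$\Pi=\Pi_0+\epsilon\,(\mathrm{Dirac}_0-\xi)\otimes\mathrm{Dirac}_{\sigma_0^2}.$$

At $y=\sigma_0t\omega$, the density of $|\xi|$ is at most $CJ^2\sigma_0^{-d}t^{1-d}$, and $H(y)\ge c(\sigma_0t)^{\lambda_0}$. Since $t\ge1/(4J^2)$, the ratio of the density of $\epsilon|\xi|$ to that of $\Pi_0$ is at most
$$C\epsilon\,(J^2\tau_0/\sigma_0)^{d+\lambda_0}e^{\delta^2/(2\tau_0^2)}\to0 .$$
Hence $\Pi$ is a probability measure with property 1.

For property 2, expand $\phi_1(x-t\omega)=\phi_1(x)\sum_jHe_j(\omega'x)t^j/j!$ in Hermite polynomials. Integration against $\psi$ keeps the term $j=0$ and removes the terms $1\le j\le J$. For $t\le1$, orthogonality and Cauchy–Schwarz bound the $L^1$ norm of the remaining sum by $(\sum_{j>J}1/j!)^{1/2}$. Therefore
$$\|\phi_{\sigma_0^2}-\xi*\phi_{\sigma_0^2}\|_1\le4(J+1)^2\sqrt{2/(J+1)!}=o(1/n).$$
Summing over the $n_0$ observations proves property 2. ∎

### A.3 Proof of Theorem 1

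Suppose $b<\theta(\lambda)$ and fix $0<\rho'<\rho(\lambda)$. Choose $V$ and its vertex so that $\rho'<\rho(\lambda_0)$. Take
$$\sigma_0=\sigma/\log n,\qquad \tau_0^2=\tau^2-\sigma_0^2,\qquad \delta=\tau_0\sqrt{2\rho'\log n}.$$
The expressions in (a) and (b) are $n^{-c_0+(d+\lambda_0)b+\rho'+o(1)}$ and $n^{1-2c_0+db+\rho'+o(1)}$. At least one tends to zero. Apply Lemma A.3, note that $\tau_0/\tau\to1$, and let $\rho'\uparrow\rho(\lambda)$.

Suppose $b\ge\theta(\lambda)$ and fix $0<\theta'<\theta(\lambda)$. Choose $V$ and its vertex so that $\theta'<\theta(\lambda_0)$. Take $\sigma_0=\sigma$ and $\tau_0=\delta=\sigma n^{\theta'}$. Again (a) or (b) holds. Apply Lemma A.3 and let $\theta'\uparrow\theta(\lambda)$. ∎

## Appendix B. Construction of the kernels

### B.1 Preliminaries on the heat flow

Put $\ell(x,s)=\|x\|+\sqrt{1+s}$. Say that $u$ *has order $a$* if, for every $M$,
$$|u(x,s)|\le C_M(1+s)^{-(d+a)/2}\big(1+\|x\|/\sqrt{1+s}\big)^{-M}.$$
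Taking $M=d+a$ shows that this implies $|u|\le C\ell^{-(d+a)}$.

**Lemma B.1.** *Let $j\ge0$ be an integer and let $g$ be a Schwartz function whose moments of degree less than $j$ vanish. Then $P_sg(x)$ has order $j$, with $C_M\le C(M,d,j)\sup_y(1+\|y\|)^{M+d+j+1}|g(y)|$.*

*Proof.* For $s\le1$, use $1+\|x\|\le(1+\|y\|)(1+\|x-y\|)$. For $s\ge1$, subtract from $\phi_s(x-y)$ its Taylor polynomial in $y$ of degree $j-1$. This does not change the integral against $g$, and the remainder is at most $C\|y\|^j(1+\|y\|)^Ms^{-(d+j)/2}(1+\|x\|/\sqrt s)^{-M}$. ∎

We use the following special case of the theorem of Escauriaza et al. (2003). It imposes no boundary condition.

**Backward uniqueness.** *Let $\mathbb H$ be a closed half-space. Let $w$ be smooth on $\mathbb H\times[0,T]$, with $\partial_tw+\frac12\nabla^2w=0$, $|w(y,t)|\le Ce^{C\|y\|^2}$ and $w(\cdot,0)=0$. Then $w\equiv0$.*

### B.2 A weighted approximation lemma

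Let $\mathcal C$ be a closed convex cone that has nonempty interior and contains no line. Let $\mathcal D$ be an open cone containing $\mathcal C\setminus\{0\}$. Let $H>0$ be harmonic on $\mathcal D$ and homogeneous of degree $\lambda_1$. Fix $0<\kappa<\lambda_1$, and put $q=\lfloor\kappa\rfloor$ and $Q=\mathcal C\times[0,\infty)$. Let $\mathcal G$ be the space of Schwartz functions whose moments of degree at most $q$ vanish.

**Lemma B.2.** *There is a continuous function $h>0$ on $Q$ such that, for every $\varepsilon>0$, some $g\in\mathcal G$ satisfies*
$$|P_sg(x)-h(x,s)|\le\varepsilon\,\ell(x,s)^{-(d+\kappa)}\quad\text{on }Q.$$

*Proof.* **Step 1: the target.** Choose $a\in\mathcal C$ with $\mathrm{Dist}(0,a+\mathcal C)\ge2$. Multiply $H$ by a smooth angular cutoff that is supported in $\mathcal D$ and equals one near $\mathcal C$. Multiply also by a smooth radial cutoff that vanishes near $0$ and equals one outside the unit ball. This gives a smooth function $\tilde H$ on $\mathbb R^d$. Define
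$$h(x,s)=(1+s)^{-d/2-\lambda_1}\tilde H(x+a)\,e^{-\|x+a\|^2/(2+2s)},\qquad F=\partial_sh-\tfrac12\nabla^2h .$$
Then $h$ has order $\lambda_1$ and is positive on $Q$. Where both cutoffs equal one, the identities $\nabla^2H=0$ and $y'\nabla H(y)=\lambda_1H(y)$ give $F=0$. So $F$ vanishes within a fixed distance $\varepsilon_0>0$ of $\mathcal C$. On bounded time intervals, $F$ has Gaussian decay in space.

**Step 2: duality.** The functions $\ell^{d+\kappa}h$ and $\ell^{d+\kappa}P_sg$, for $g\in\mathcal G$, are continuous on $Q$ and vanish at infinity. By the Hahn–Banach and Riesz theorems, it suffices to prove the following. If a signed Radon measure $\nu$ on $Q$ satisfies
$$\int\ell^{-(d+\kappa)}d|\nu|<\infty\quad\text{and}\quad\int P_sg(x)\,d\nu(x,s)=0\ \text{ for all }g\in\mathcal G,\tag{B.1}$$
then $\int h\,d\nu=0$.

**Step 3: the potential of $\nu$ vanishes outside $\mathcal C$.** For multi-indices $|\gamma|\le q$, choose $g_\gamma\in C_c^\infty$ with $\int y^{\gamma'}g_\gamma=1\{\gamma=\gamma'\}$ for all $|\gamma'|\le q$. The map $\mathcal Pg=g-\sum_\gamma(\int y^\gamma g)g_\gamma$ sends Schwartz functions into $\mathcal G$. Let $p_\gamma(y,t)=e^{-t\nabla^2/2}y^\gamma$ be the backward heat polynomials. Define
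$$\Gamma_{y,t}(x,s)=\phi_{s-t}(x-y)1\{s>t\}-\sum_{|\gamma|\le q}p_\gamma(y,t)P_sg_\gamma(x).$$
Since $P_{s-t}\,p_\gamma(\cdot,s)=p_\gamma(\cdot,t)$, the function $\Gamma_{y,t}(\cdot,s)$ is orthogonal to every $p_\gamma(\cdot,s)$ when $s>t$. These span the polynomials of degree at most $q$, so $\Gamma_{y,t}(\cdot,s)\in\mathcal G$.

For $|t|\le T$ and $\mathrm{Dist}(y,\mathcal C)\ge\varepsilon_1>0$, there are $C$ and $M_0$ such that
$$|\Gamma_{y,t}(x,s)|\le C(1+\|y\|)^{M_0}\ell(x,s)^{-(d+q+1)}\quad\text{on }Q.\tag{B.2}$$
For $s\le T+1$, this follows from $\phi_{s-t}(x-y)\le C(1+\|x-y\|)^{-(d+q+1)}$, which holds because $\|x-y\|\ge\varepsilon_1$, and from the rapid decay of $P_sg_\gamma$. For $s\ge T+1$, apply Lemma B.1 to $\Gamma_{y,t}(\cdot,T+1)$.

By (B.2), $w(y,t)=\int\Gamma_{y,t}\,d\nu$ is well defined and continuous on $\mathcal C^c\times\mathbb R$. Each integrand solves $\partial_tw+\frac12\nabla_y^2w=0$ there. So $w$ is a weak solution, and hence smooth.

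For $\chi\in C_c^\infty(\mathcal C^c)$ we have $\int\chi(y)\Gamma_{y,0}\,dy=P_s(\mathcal P\chi)$ on $Q$. Thus (B.1) gives $w(\cdot,0)=0$ on $\mathcal C^c$. Every point outside $\mathcal C$ lies in a half-space at positive distance from $\mathcal C$, and on that half-space $w$ grows at most polynomially by (B.2). Backward uniqueness gives
$$w(y,t)=0\qquad\text{for all }y\notin\mathcal C,\ t\ge0 .\tag{B.3}$$

**Step 4: recovering $h$.** For $T>0$ put
$$u_T(\cdot,s)=P_s\big(\mathcal Ph(\cdot,0)\big)+\int_0^T\!\!\int F(y,t)\,\Gamma_{y,t}(\cdot,s)\,dy\,dt .$$
Fubini's theorem applies by (B.2), so (B.1) and (B.3) give $\int u_T\,d\nu=0$. By Duhamel's formula and the identity $\frac d{dt}\int p_\gamma h=\int p_\gamma F$,
$$u_T(\cdot,s)=P_{(s-T)_+}h(\cdot,s\wedge T)-\sum_\gamma c_\gamma(T)P_sg_\gamma,\qquad c_\gamma(T)=\int p_\gamma(x,T)h(x,T)\,dx .$$
Because $h$ has order $\lambda_1$, we have $|c_\gamma(T)|\le C(1+T)^{(|\gamma|-\lambda_1)/2}\to0$. So $u_T\to h$ pointwise. It remains to bound $|u_T|$ by $C\ell^{-(d+\kappa)}$ uniformly in $T$.

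For $s\le T$, we have $|c_\gamma(T)|\le C(1+s)^{(|\gamma|-\lambda_1)/2}$, and $P_sg_\gamma$ has order $|\gamma|$. So $u_T$ has order $\lambda_1$ on this range, with constants independent of $T$.

For $s\ge T$, put $L=\sqrt{1+T}$ and $\tilde g(x)=L^{d+\lambda_1}u_T(Lx,T)$. Then $\tilde g\in\mathcal G$, and $|\tilde g(x)|\le C_M(1+\|x\|)^{-M}$ uniformly in $T$. Lemma B.1 gives
$$|u_T(x,s)|=L^{-d-\lambda_1}\big|P_{(s-T)/L^2}\,\tilde g(x/L)\big|\le CL^{-d-\lambda_1}\big(\ell(x,s)/L\big)^{-(d+q+1)}\le C\ell(x,s)^{-(d+\kappa)} .$$
The last step uses $\ell\ge L\ge1$ and $\kappa<\min\{q+1,\lambda_1\}$. Dominated convergence now gives $\int h\,d\nu=0$. ∎

### B.3 Proof of Lemma 2

We first construct a $(\mathcal C,\mu)$-kernel in the setting of Section B.2, for $\mu<\kappa<\lambda_1$. With $g$ from Lemma B.2, put
$$f_0(x)=\sum_{j\ge0}2^{-j(d+\mu)}g(2^{-j}x),\qquad\text{so that}\qquad P_sf_0(x)=\sum_{j\ge0}2^{-j(d+\mu)}(P_{4^{-j}s}\,g)(2^{-j}x).$$
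Since $\ell(2^{-j}x,4^{-j}s)\ge\max\{1,2^{-j}\ell(x,s)\}$ and $\kappa>\mu$,
$$\sum_{j\ge0}2^{-j(d+\mu)}\ell(2^{-j}x,4^{-j}s)^{-(d+\kappa)}\le C_1\ell(x,s)^{-(d+\mu)}.$$
Together with Lemma B.1, this proves (K1) for $f_0$. On $Q$, keeping only the index with $\ell(x,s)\le2^j<2\ell(x,s)$ gives
$$\sum_{j\ge0}2^{-j(d+\mu)}h(2^{-j}x,4^{-j}s)\ge c_1\ell(x,s)^{-(d+\mu)},$$
because $h$ is positive on $Q$ and bounded below on its compact subsets.

Neither $c_1$ nor $C_1$ depends on $g$. Taking $\varepsilon=c_1/(2C_1)$ in Lemma B.2 therefore makes $P_sf_0>0$ on $Q$. Choose $a_1$ with $B(a_1,R)\subset\mathcal C$. A large multiple of $f_0(\cdot+a_1)$ is a $(\mathcal C,\mu)$-kernel.

Next fix $V$ in the closure of $\mathcal V$, and fix $k$. If $d=1$, take $\mathcal C=\mathcal C_k(V)$, $\mathcal D=\operatorname{int}\mathcal C$ and $H(x)=|x|$. If $d\ge2$, we use two continuity facts.

- The exponent of $\mathcal C_k(V)$ is at least $\lambda$. Indeed, the eigenvalue is upper semicontinuous in $V$, because a compactly supported test function remains admissible under small perturbations.
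- The eigenvalue of the $\varepsilon$-neighborhood of the spherical section tends to that of the section as $\varepsilon\to0$. Indeed, a subsequence of the normalized eigenfunctions converges weakly in $H^1$ and strongly in $L^2$. The limit vanishes off the section, so it lies in $H^1_0$ of this Lipschitz domain.

Hence the cone $\mathcal D$ over a small neighborhood has exponent $\lambda_1>\mu$. Let $u_1,\dots,u_d$ be the edges at $v_k$, and let $\mathcal C$ be generated by the vectors $u_j-\varepsilon'\sum_lu_l$. For small $\varepsilon'>0$, we have $\mathcal C\setminus\{0\}\subset\mathcal D$, and every $u_j$ lies in $\operatorname{int}\mathcal C$.

In both cases $\mathcal C\supset\mathcal C_k(V')$ for all $V'$ near $V$, so one kernel serves all these $V'$. Compactness of the closure of $\mathcal V$ gives a finite set $\mathcal F$. ∎

### B.4 Proof of Lemma 3

For the first claim, split the convolution at $\|y\|=\|x\|/2$. On the inner part, $\phi_s(x-y)\le C\|x\|^{-d}$ and $\int f^2\le C$. On the outer part, $f^2\le C\|x\|^{-d}$.

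Put $L=R\bar\tau$, $a=A\bar\tau^{-(d+\mu)}$ and $v(x,s)=P_s1_{B(0,3L)}(x)$. Let $s\le\bar\tau^2$ throughout. Markov's inequality gives $v\ge1/2$ for $\|x\|\le2L$.

We use the following comparison. Suppose $g$ is bounded, is supported in $B(0,L)$, and satisfies $|P_sg|\le a'$ on the sphere $\|x\|=2L$ for all such $s$. Then
$$|P_sg(x)|\le2a'v(x,s)\qquad\text{for }\|x\|\ge2L.\tag{B.4}$$
This follows from the strong Markov property at the hitting time of the sphere, which a path must cross to reach $B(0,L)$.

Let $g=f1_{B(0,L)}$. By (K1), $|f-g|\le a$. For $\|x\|\le2L$ this gives
$$P_sf^*\ge P_sf-a+4av\ge P_sf.$$
On the sphere $|P_sg|\le2a$, so (B.4) gives $0\le P_sf^*\le8av$ for $\|x\|\ge2L$. Thus (K2) and (K3) are inherited.

Finally, $f^{*2}\le2g^2+32a^21_{B(0,3L)}$. The first claim and (B.4), applied to $g^2$, give $P_s(f^{*2})\le C\bar\tau^{-d}v$ for $\|x\|\ge2L$. For $\|x\|\ge3L$, a one-dimensional Gaussian tail bound gives $v\le\exp\{-(\|x\|-3L)^2/(2\bar\tau^2)\}$. ∎

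## Appendix C. Proof of the remaining results

### C.1 Proof of Lemma 1

We use Theorem 3 of Gillis and Vavasis (2014). Let $\bar V$ have $K$ columns, smallest singular value $s_K>0$ and largest column norm $\gamma$, and put $g=1+80\gamma^2/s_K^2$. Suppose each data point is within $\beta$ of the convex hull of the columns, and each column has its own data point within $\beta$. If $g\beta<s_K\min\{\frac1{2\sqrt{K-1}},\frac14\}$, then SPA has error at most $g\beta$.

Apply this to $V$ with a row of ones appended. By compactness, $\gamma$ and $1/s_K$ are bounded over $\mathcal V$. This proves the first claim, and it gives $E_n\le CW_n$ when $W_n<c$. When $W_n\ge c$, the same inequality holds because $\mathcal V$ is bounded.

An estimator with error $\delta$ is a procedure with $\delta_1=\delta_2=\delta$, so $W_n\le2E_n$. If $K=2$ and $v_1<v_2$, the event in (2) gives $\min\mathcal Z\in[v_1-\delta_2,v_1+\delta_1]$. Adding $(\delta_2-\delta_1)/2$ estimates $v_1$ within $(\delta_1+\delta_2)/2$, and $v_2$ is handled symmetrically. ∎

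### C.2 Proof of Theorem 2

Rescale so that $\sigma=1$. All kernels in use are bounded by $5A$, so $|\eta f|\le1/2$ for large $n$. For $|x|\le1/2$,
$$e^{-x-x^2}\le1-x,\qquad e^{x+x^2}\le1+x+3x^2.\tag{C.1}$$
Condition on $X_j=z$. The terms of $T_j(f)$ are then independent, and $\mathbb Ef(X_i-z)=P_{\sigma_i^2}f(r_i-z)$.

*Points near a vertex are kept.* Suppose $\|z-v_k\|\le R$, and let $f$ be the kernel for $\mathcal C_k(V)$. Each $r_i-z$ lies within $R$ of this cone. By (K2) and (K3), $\sum_{i\ne j}\mathbb Ef(X_i-z)\ge m-1$. Markov's inequality and (C.1) give
$$\mathbb P(T_j(f)<m/2\mid X_j=z)\le e^{\eta m/2-\eta(m-1)}=e^\eta n^{-4}.$$
Each anchor falls within $R$ of its vertex with probability at least $1/2$. Hence $\beta_{\rm in}\le R$ with probability at least $1-K2^{-m}-O(n^{-3})$.

*Distant points are deleted.* Suppose $\delta$ is such that, for every kernel in use,
$$P_s(f+3\eta f^2)(x)\le\frac m{4n}\qquad\text{whenever }\|x\|\ge\delta,\ s\le\tau^2 .\tag{C.2}$$
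If $\mathrm{Dist}(z,S)\ge\delta$, then (C.1) gives
$$\mathbb P(T_j(f)\ge m/2\mid X_j=z)\le e^{-\eta m/2+\eta m/4}=n^{-2}.$$
A union bound over $j$ and $f$ gives $\beta_{\rm out}\le\delta$ with probability $1-O(1/n)$.

It remains to choose $\delta$. For untruncated kernels, (K1) and Lemma 3 bound the left side of (C.2) by $C(\delta^{-d-\mu}+\eta\delta^{-d})$. This gives the second case of the theorem. For truncated kernels and $\delta\ge3R\tau$, Lemma 3 bounds it by
$$C(\tau^{-d-\mu}+\eta\tau^{-d})e^{-(\delta-3R\tau)^2/(2\tau^2)}\le C\,\frac mn\,n^{\rho(\mu)}\log(n)\,e^{-(\delta-3R\tau)^2/(2\tau^2)} .$$
So (C.2) holds with $\delta=(1+o(1))\tau\sqrt{2\rho(\mu)\log n}$. ∎

### C.3 Proof of Theorem 3

*Upper bound.* Rescale so that $\sigma=1$, and take $\Delta=2R$ and $N=\lceil m/4\rceil$. With probability $1-o(1)$, at least $N$ anchors fall within $R$ of each vertex, and these are all kept. Averaging moves a point by at most $\Delta$, so $\beta_{\rm in}\le3R$.

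Given $X_j=z$ with $\mathrm{Dist}(z,S)\ge\delta+\Delta$, the expected number of other points within $\Delta$ of $z$ is at most
$$Cn\sup_{0<u\le\tau}u^{-d}e^{-\delta^2/(2u^2)}.$$
The supremum is at most $C\delta^{-d}$, and it is attained at $u=\tau$ when $\delta\ge\sqrt d\,\tau$. So the expectation is at most $m/10$ for $\delta=(1+o(1))w_n(0)$ if $b<c_0/d$, and for $\delta=Cw_n(0)$ otherwise. By Chernoff's inequality and a union bound, all such points are deleted with probability $1-o(1)$. Then $\beta_{\rm out}\le\delta+2\Delta$.

*Lower bound.* Return to the original scale. Use $V$, $v_1=0$, $e$, $n_0$ and $\epsilon$ from Appendix A, and put $\sigma_0=\sigma/\log n$.

- If $b<c_0/d$, take $\tau_0=\tau$ and $\delta=\tau\sqrt{2\rho'\log n}$ with $0<\rho'<c_0-db$.
- Otherwise take $\tau_0=\delta=\sigma n^{\theta'}$ with $0<\theta'<c_0/d$.

In both cases $\delta\to0$, $\sigma=o(\delta)$ and
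$$\epsilon\,(\tau_0/\sigma_0)^de^{(\delta+\sigma)^2/(2\tau_0^2)}\to0.\tag{C.3}$$
Suppose pp-SPA satisfies (2). It suffices to show that $\delta_1+\delta_2\ge(1-o(1))\delta$, uniformly in $(N,\Delta)$.

**Step 1: averaging moves the vertex inward.** Let $\Delta'=\min\{\Delta,\delta\}$. Use no noise, and place $m$ points at each vertex and $n_0$ points at $\Delta'e$. Every point other than those at $0$ has $e'x\ge\Delta'$. A neighborhood centered at $0$ or $\Delta'e$ contains all $n_0$ points. A neighborhood centered at another vertex $v_k$ contains $m$ points with $e'v_k\ge2\Delta'$, which offset the $m$ points at $0$. So every pseudo-point $z$ has $e'z\ge(1-m/n_0)\Delta'$, and
$$\delta_1\ge(1-m/n_0)\min\{\Delta,\delta\}.\tag{C.4}$$
This settles the case $\Delta\ge\delta$. Assume from now on that $\Delta<\delta$.

**Step 2: the threshold loses a vertex or keeps an outlier.** Let $q_0$ be the density of $N(0,\sigma_0^2I_d)$ conditioned on $B(0,\sigma)$. The conditioning event has probability $1-o(1/n)$. Let $p_*$ be the probability that, among $m$ independent draws from $q_0$, some draw has at least $N$ draws within distance $\Delta$.

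Suppose $p_*\le1/2$. Place $m$ anchors with noise level $\sigma_0$ at $0$, and place all other points at the other vertices without noise. With probability at least $1/2-o(1)$, all the anchors at $0$ are deleted. Then $\beta_{\rm in}$ is at least the shortest edge length. So $\delta_1\ge\delta$ for large $n$.

Suppose $p_*>1/2$. Use noiseless anchors, and draw the other $n_0$ points from $N(0,\tau_0^2I_d)$. By (C.3), $\phi_{\tau_0^2}\ge\epsilon\,q_0(\cdot+\delta e)$ for large $n$. We may therefore generate each of these points from $q_0(\cdot+\delta e)$ with probability $\epsilon$, and from a residual density otherwise. With probability $1-o(1)$, at least $m$ come from the first component. Additional points only increase neighbor counts, so with probability at least $1/2-o(1)$ some point of $B(-\delta e,\sigma)$ is kept. Its pseudo-point $z$ has $e'z\le-\delta+\sigma+\Delta$, while $e'x\ge0$ on $S$. Hence $\delta_2\ge\delta-\sigma-\Delta$. Adding (C.4) gives $\delta_1+\delta_2\ge(1-o(1))\delta$. ∎
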